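# Reachability in Place of Realizability: Agnostic Regret Guarantees for Contextual MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that minimum reachability alone makes contextual MDPs learnable with subexponentially many episodes in the horizon. Suppose that, in every context, every policy visits every state with probability at least $p$. The dynamics and rewards may otherwise depend on the context arbitrarily. For any finite policy class $\Pi$, our algorithm has average regret $O(\epsilon H)$ after

$$(H|A|)^{\kappa\log(1/\epsilon)}\log|\Pi|$$

episodes, where $H$ is the horizon, $A$ is the action set and $\kappa=\exp(\widetilde O(p^{-1/3}))$. We prove that this quasi-polynomial form is necessary for every $p<1/2$, and that $\kappa$ must be $\exp(\Omega(p^{-1/3}))$ as $p\to0$. The main tool is a Harnack inequality: under minimum reachability, log-occupancies are $\widetilde O(p^{-1/3})$-Lipschitz in the log-policy, whatever the horizon. The exponent $1/3$ is optimal.

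## 1 Introduction

A contextual Markov decision process (CMDP) assigns an MDP to each context, such as a user of a recommendation system. Contexts may never repeat, so the learner has to generalize across them.

Levy and Mansour (2023) obtained $\sqrt T$ regret for this model from two assumptions. *Realizability* says that given function classes contain the true rewards and dynamics. *Minimum reachability* says that every policy visits every state with probability at least $p$. Later work kept the first assumption and removed the second. We ask the opposite question:

> Can one keep minimum reachability and remove realizability?

A correct model of every user's dynamics is a lot to assume, whereas reachability only asks that no policy can steer a user away from a state entirely. However, reachability does not imply mixing. An early action can affect the entire episode, and the steps that matter can differ between contexts.

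**Our contributions.** The answer is yes, and we determine the price.

1. We give an algorithm that competes with any finite class $\Pi$ after $(H|A|)^{\overline\kappa\log(1/\epsilon)}\log|\Pi|$ episodes, where $\overline\kappa=\exp(\widetilde O(p^{-1/3}))$. For fixed $p$ and $\epsilon$ this is polynomial in $H$. To our knowledge, the best previous guarantees in this setting scale with $|A|^H$ or with $|\Pi|$.
2. We prove a lower bound of the same form for every $p<1/2$, with exponent $\underline\kappa=\exp(\Omega(p^{-1/3}))$ for small $p$. It holds with two actions and a known reward function.
3. We prove a horizon-free Harnack inequality for occupancy measures. It concerns a single MDP and involves no learning.

### 1.1 Related Work

**Contextual reinforcement learning.** Levy et al. (2024), Qian et al. (2024) and Levy et al. (2026a) removed minimum reachability. The best current bound is $\widetilde O(H\sqrt{T|S||A|\log|\mathcal P|}+\sqrt{TH|S||A|\log|\mathcal F|})$ (Levy et al. 2026b). All these results need realizable classes $\mathcal P$ and $\mathcal F$ of dynamics and rewards.

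**Agnostic policy learning.** Uniform exploration costs a factor $|A|^H$ (Kearns et al. 1999). Sekhari et al. (2021) replace $H$ in the exponent by a multiple of the rank of the MDP, but the rank of a CMDP grows with the number of contexts. Reachability implies that the uniform policy covers all states. Coverage does not suffice, however: $2^{\Omega(H)}$ episodes can be necessary even with resets to a covering distribution (Krishnamurthy et al. 2025; Li 2026). Adversarial transitions under bandit feedback also force exponential dependence on $H$ (Tian et al. 2021; Schlisselberg et al. 2026). We borrow the device of randomly relabeling states from this line of lower bounds.

**Off-policy evaluation.** Hu and Wager (2023) truncate importance weights to a recent window, assuming mixing. Tang et al. (2020) and Farias et al. (2022) expand values in a Taylor series around the behavior policy, with remainders controlled by discounting or mixing. Cortez-Rodriguez et al. (2023) use low-degree importance weights when the outcome is assumed to have low degree. We resum the Taylor series by the interpolation method of Barvinok (2016).

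**Branching programs.** Lemma A.2 is an occupancy-weighted form of the weight lemma of Braverman et al. (2014). Iterating a first-order bound to control all orders follows Lee et al. (2022). An exponent $1/3$ also governs the coin problem (Braverman et al. 2021), whose parameters are length and width.

**Paper organization.** Section 2 fixes the model. Sections 3 and 4 outline the upper and lower bounds. Section 5 compares reachability assumptions, and Section 6 discusses the results. The appendices contain the full proofs.

## 2 Preliminaries and Notations

**Markov decision process.** An MDP has a finite state space $S$ split into layers $S_0=\{s_0\},S_1,\dots,S_H=\{s_H\}$, and a finite action set $A$ with $|A|\ge2$. The transitions $P(s'|s,a)$ lead to the next layer. Each of the $H$ steps gives a reward in $[0,1]$ with mean $r(s,a)$. Logarithms are natural.

**Policy and occupancy measure.** A policy $\pi$ plays $a$ in $s$ with probability $\pi(a|s)$. The uniform policy is denoted $u$. Let $q^\pi(s)$ be the probability of visiting $s$, and let $q^\pi(s,a)=q^\pi(s)\pi(a|s)$. These solve the flow equations

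$$q(s_0)=1,\qquad q(s)=\sum_aq(s,a),\qquad q(s')=\sum_{s,a}q(s,a)P(s'|s,a), \tag{1}$$

for $s\ne s_H$ and $s'\ne s_0$. Conversely, suppose a real solution of (1) is nonnegative on the pairs of layers $0,\dots,h-1$. Then its values on $S_h$ are the occupancies of a policy, namely $q(s,a)/q(s)$ in those layers (arbitrary where $q(s)=0$).

**Minimum reachability.** An MDP is *$p$-reachable* if $q^\pi(s)\ge p$ for all states and all deterministic policies. The same then holds for stochastic policies, which are mixtures of deterministic ones.

For an example, let every first-step transition probability be at least $p$. At each later step $h$, with probability $\beta_h$ use a kernel whose entries are all at least $p$, and otherwise apply a fixed bijection between the layers. The $\beta_h$ are arbitrary, so mixing can be arbitrarily slow.

**Remark 2.1.** We use the definition of Levy and Mansour, with $p=p_{min}$. Their example with doubly stochastic matrices satisfies it in general only for policies that ignore the state: with actions "stay" and "swap", a state-dependent policy can merge two states.

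**Contextual MDP.** A CMDP maps each context $c$ in a finite set $\mathcal C$ to an MDP. It is $p$-reachable if all these MDPs are. A context-dependent policy specifies a policy for each context, and $V_c^\pi$ is its expected return in context $c$.

**Interaction protocol and learning goal.** The learner knows $p$ and a finite class $\Pi$ of context-dependent policies, with $|\Pi|\ge2$. In episode $t$ it sees a context $c_t$, drawn i.i.d. from an unknown distribution, plays a policy $\pi_t$ and observes the trajectory. It seeks to minimize

$$\mathrm{Regret}_T=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(V^{\pi}_{c_t}-V^{\pi_t}_{c_t}\big).$$

The class $\Pi$ need not contain an optimal policy, and $\pi_t$ need not belong to $\Pi$.

## 3 Arbitrary Context-Dependent Dynamics

**Algorithm outline.** Fix a context and a policy $\pi$, and let $F(z)$ be the value of $\pi_z=(1-z)u+z\pi$. We want to estimate $F(1)$. For a trajectory of $u$ with return $R$, put $\xi_h=|A|\pi(a_h|s_h)-1$. Importance sampling gives

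$$F(z)=\mathbb E_u\Big[R\prod_{h=0}^{H-1}(1+z\xi_h)\Big]=\sum_{i}z^i\,\mathbb E_u[R\,e_i(\xi)], \tag{2}$$

where $e_i$ is the $i$-th elementary symmetric polynomial. Only the low-degree coefficients are cheap to estimate, so we use

$$\widehat V(\pi)=R\sum_{i=0}^kw_i\,e_i(\xi). \tag{3}$$

The degree $k$ and the weights $w_i$ depend only on $p$ and $\epsilon$. They are defined in Appendix A.3, together with a number $M$ such that $|\widehat V|\le MH$.

> **Algorithm 1: Regret Minimization by Extrapolation (RM-EX)**
>
> **Inputs:** $\Pi$, $p$, $T$ and $\epsilon\in(0,1/2]$. **For** $t=1,\dots,T$:
>
> 1. Set $W_t(\pi)\propto\exp\big(\frac{\epsilon}{MH}\sqrt{2\log|\Pi|/T}\,\sum_{i<t}g_i(\pi)\big)$ for $\pi\in\Pi$, and observe $c_t$.
> 2. With probability $\epsilon$, play $u$ and set $g_t(\pi)=\widehat V(\pi)/\epsilon$ for all $\pi\in\Pi$.
> 3. Otherwise, play a policy drawn from $W_t$ and set $g_t=0$.

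**Analysis outline.** There are four steps, of which the first three concern a single $p$-reachable MDP. Let

$$\Lambda=12\,p^{-1/3}\log^{2/3}(e/p).$$

**Step 1:** prove a Harnack inequality. Let $q^\theta$ be the occupancy measure of the softmax policy proportional to $e^{\theta(s,a)}$. Theorem A.3 shows that, for every state $y$,

$$|\log q^\theta(y)-\log q^{\theta'}(y)|\le\Lambda\|\theta-\theta'\|_\infty .$$

**Step 2:** pass to complex mixtures. Lemma A.4 shows that $|F|\le4H$ on a complex neighborhood of $[0,1]$ that depends only on $p$.

**Step 3:** extrapolate from $0$ to $1$ within that neighborhood. Lemma A.5 shows that degree $k=\exp(\widetilde O(p^{-1/3}))\log(1/\epsilon)$ gives bias at most $\epsilon H$.

**Step 4:** convert the estimator into a regret bound (Lemma A.6).

**Theorem 3.1 (regret bound).** *For every $p\in(0,1]$ there is a number $\overline\kappa=\exp\big(O(p^{-1/3}\log^{5/3}(e/p))\big)$ with the following property. In every $p$-reachable CMDP, RM-EX has $\mathrm{Regret}_T\le4\epsilon HT$ whenever*

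$$T\ge(H|A|)^{\overline\kappa\log(1/\epsilon)}\log|\Pi|.$$

*Consequently, for every $T$, a suitable $\epsilon$ gives*

$$\mathrm{Regret}_T\le4HT\left(\frac{\log|\Pi|}{T}\right)^{1/(\overline\kappa\log(H|A|))}.$$

*Both bounds also hold for every fixed sequence of contexts.*

For i.i.d. contexts, a uniformly chosen played policy therefore has expected value within $4\epsilon H$ of the best in $\Pi$.

### 3.1 Main Technical Challenges and Our Technique

Changing the log-policy by $\delta$ can change the probability of a trajectory by a factor $e^{\Theta(\delta H)}$. Without mixing, no single step damps this effect.

We exploit the fact that reachability constrains *every* nonnegative solution of (1). These equations are linear, so combinations of an occupancy measure with its first two derivatives also solve them. Applying reachability to a well-chosen combination bounds the second derivative of $\log q^\theta(y)$ from below (Lemma A.1), in the spirit of the differential Harnack inequality of Li and Yau (1986).

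This bound is strong for perturbations at rarely visited states. Frequently visited states have small total influence (Lemma A.2). A steep slope of $\log q^\theta(y)$ would therefore persist until this function left its range $[\log p,0]$. Balancing the two kinds of states gives the exponent $1/3$.

## 4 Lower Bound

**Theorem 4.1 (lower bound).** *For every $p\in(0,1/2)$ there are positive numbers $\underline\kappa,c_p,H_p$, with $\underline\kappa=\exp(\Omega(p^{-1/3}))$ as $p\to0$, such that the following holds. For $H\ge H_p$ and $|A|=2$ there is a class $\Pi$ with $|\Pi|\le2^H$ such that, for every $T\le\exp(H^{1/4})$, every algorithm has*

$$\mathrm{Regret}_T\ge c_p\,H\,T^{\,1-1/(\underline\kappa\log H)}$$

*on some $p$-reachable CMDP with known, context-independent rewards.*

*Moreover, suppose that on every such CMDP an algorithm uses $T-1$ episodes and outputs a policy whose expected value is within $\epsilon H$ of the best in $\Pi$. Then*

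$$T\ge\min\big\{H^{\underline\kappa\log(c_p/\epsilon)},\ \exp(H^{1/4})\big\}.$$

*Proof idea.* The actions drive a walk on a cycle of $n\approx p^{-1/3}$ states. Resets at rate about $n^{-2}$ ensure reachability. Each context hides the names of the states and the times at which the walk moves. All that the learner can then detect is a function of the correlation $z$ between its actions and a secret key.

Mixtures of such walks realize, up to a scale factor and a tiny error, any periodic function that is bounded and analytic on a strip of width about $1/n$. We choose a $k$-th power of $\tanh(\Theta(n)\sin z)$. It is $H^{-\Omega(k)}$ at the typical correlation $H^{-1/2}$, but $\exp(-ke^{-\Omega(n)})$ at $z=1$. See Appendix B.

## 5 Extension: Other Reachability Assumptions

Levy and Mansour observe that their assumption is weaker than the common requirement that every transition to the next layer have probability at least $p$. Without realizability, the two assumptions give different complexities.

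Under the stronger assumption, use the estimator of Hu and Wager (2023),

$$\sum_hr_h\prod_{j=\max(0,h-m)}^h(1+\xi_j),$$

where $r_h$ is the observed reward. Two runs of one policy can be coupled to meet with probability at least $p$ per step, so the bias is at most $H(1-p)^m$. Lemma A.6 then applies with $m=\lceil p^{-1}\log(1/\epsilon)\rceil$ and $M=|A|^{m+1}$.

If an MDP is $p$-reachable with $p\ge1/2$, each layer has either one state or two states of occupancy exactly $1/2$. State occupancies do not depend on the policy, so $m=0$ gives no bias.

For two actions, the worst-case number of episodes needed for average regret $\epsilon H$ is thus as follows. We omit the factor $\log|\Pi|$.

| Assumption | Episodes |
|---|---|
| $p$-reachable, $p\ge1/2$ | $\mathrm{poly}(1/\epsilon)$ |
| All transition probabilities at least $p$ | $(1/\epsilon)^{O(1/p)}$ |
| $p$-reachable, $p<1/2$ (small $\epsilon$, large $H$) | $H^{\Theta_p(\log(1/\epsilon))}$ |
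| None (small constant $\epsilon$; known, see Remark B.2) | $2^{\Theta(H)}$ |

## 6 Discussion

Minimum reachability is unnecessary when a correct model class is available. When none is available, it lowers the cost of learning from exponential to quasi-polynomial.

**The main advantages of our technique.** The estimator needs no model and only uniform exploration. Its bias is small in each context separately. Hence Theorem 3.1 also covers episodic MDPs with bandit feedback whose $p$-reachable transitions and rewards are chosen by an oblivious adversary.

**Tightness of our bounds.** Fix $p<1/2$, and let $|A|=2$, $\log|\Pi|\le H$ and $T\le\exp(H^{1/4})$, with $H$ large. Up to factors depending on $p$, the worst-case regret is $HT^{1-1/(\kappa\log H)}$, where $\log\kappa=\widetilde\Theta(p^{-1/3})$ as $p\to0$. The remaining gap in $\log\kappa$ is a factor $\log^{5/3}(1/p)$.

These results are statistical. RM-EX enumerates $\Pi$, and it improves on $|A|^H$ only when $H$ is large in terms of $p$ and $\epsilon$.

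## References

- Barvinok, A. 2016. *Combinatorics and Complexity of Partition Functions*. Springer.
- Braverman, M.; Garg, S.; Zamir, O. 2021. Tight space complexity of the coin problem. FOCS.
- Braverman, M.; Rao, A.; Raz, R.; Yehudayoff, A. 2014. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*
- Cesa-Bianchi, N.; Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Cortez-Rodriguez, M.; Eichhorn, M.; Yu, C. L. 2023. Exploiting neighborhood interference with low-order interactions under unit randomized design. *J. Causal Inference*.
- Farias, V.; Li, A.; Peng, T.; Zheng, A. 2022. Markovian interference in experiments. arXiv:2206.02371.
- Hu, Y.; Wager, S. 2023. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*
- Kakade, S.; Langford, J. 2002. Approximately optimal approximate reinforcement learning. ICML.
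- Kearns, M.; Mansour, Y.; Ng, A. 1999. Approximate planning in large POMDPs via reusable trajectories. NIPS.
- Krishnamurthy, A.; Li, G.; Sekhari, A. 2025. The role of environment access in agnostic reinforcement learning. COLT.
- Lee, C. H.; Pyne, E.; Vadhan, S. 2022. Fourier growth of regular branching programs. ECCC TR22-034.
- Levy, O.; Cassel, A.; Cohen, A.; Mansour, Y. 2024. Eluder-based regret for stochastic contextual MDPs. ICML.
- Levy, O.; Mansour, Y. 2023. Optimism in face of a context: Regret guarantees for stochastic contextual MDP. AAAI.
- Levy, O.; Rosenberg, A.; Cohen, A.; Mansour, Y. 2026a. Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706.
- Levy, O.; Rosenberg, A.; Cohen, A.; Mansour, Y. 2026b. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355.
- Li, G. 2026. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772.
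- Li, P.; Yau, S.-T. 1986. On the parabolic kernel of the Schrödinger operator. *Acta Math.*
- Qian, J.; Hu, H.; Simchi-Levi, D. 2024. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. NeurIPS.
- Schlisselberg, O.; Lancewicki, T.; Mansour, Y. 2026. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.
- Sekhari, A.; Dann, C.; Mohri, M.; Mansour, Y.; Sridharan, K. 2021. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS.
- Tang, Y.; Valko, M.; Munos, R. 2020. Taylor expansion policy optimization. ICML.
- Tian, Y.; Wang, Y.; Yu, T.; Sra, S. 2021. Online learning in unknown Markov games. ICML.

## A Regret Analysis

Throughout Steps 1–3 we fix a $p$-reachable MDP.

Given a policy $\mu$, let $G(s,a;y)$ be the probability of visiting $y$ at a later step after playing $a$ in $s$ and then following $\mu$. Define

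$$G(s;y)=\sum_a\mu(a|s)G(s,a;y),\qquad \Delta(s,y)=\sum_a\mu(a|s)\,|G(s,a;y)-G(s;y)|.$$

Let $\nu(a|s)$ be any complex numbers that sum to one in each state. The state transition matrix $P^\nu$ is nilpotent, and we define the row vector $q^\nu=\mathbf 1_{s_0}(I-P^\nu)^{-1}$. Then $q^\nu-q^\mu=q^\nu(P^\nu-P^\mu)(I-P^\mu)^{-1}$, that is,

$$q^\nu(y)-q^\mu(y)=\sum_sq^\nu(s)\sum_a(\nu-\mu)(a|s)\,G(s,a;y). \tag{4}$$

This is the performance difference identity of Kakade and Langford (2002).

If $\mu$ is the softmax policy of $\theta$, then (4) gives $\partial q^\theta(y)/\partial\theta(s,a)=q^\theta(s)\mu(a|s)(G(s,a;y)-G(s;y))$. Therefore

$$D(\theta,y):=\|\nabla\log q^\theta(y)\|_1=\frac1{q^\theta(y)}\sum_sq^\theta(s)\Delta(s,y). \tag{5}$$

Since $\Delta(s,y)\le2G(s;y)$, each layer contributes at most $2$, so $D\le2H$.

### A.1 Step 1: A Horizon-Free Harnack Inequality

**Lemma A.1 (curvature).** *Let $\theta,d\in\mathbb R^{S\times A}$, and let $\sigma^2(s)$ be the variance of $d(s,a)$ when $a$ is drawn from the softmax policy of $\theta$. Suppose $B>0$ and $q^\theta(s)\sigma^2(s)\le pB$ for all $s$. Then, for every state $y$,*

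$$\frac{\partial^2}{\partial z^2}\log q^{\theta+zd}(y)\Big|_{z=0}\ge-B.$$

*Proof.* Write $q=q^{\theta+zd}$, let $\mu$ be the corresponding policy, and evaluate all functions and derivatives at $z=0$. For real $v$ and a smooth function $x(z)$, let

$$N_v[x]=x+\frac{2vx'+x''}{B+v^2}.$$

The map $N_v$ is linear and $N_v[1]=1$. Since $q$ solves (1) for every $z$, the numbers $N_v[q(s)]$ and $N_v[q(s,a)]$ also solve (1). For positive $x$, completing the square gives

$$N_v[x]=\frac{x}{B+v^2}\Big(\big(v+(\log x)'\big)^2+B+(\log x)''\Big). \tag{6}$$

We prove by induction on the layer of $s$ the stronger claim

$$B+(\log q(s))''\ge\sigma^2(s).$$

Suppose it holds in all layers before $h$. Since $(\log\mu(a|s))''=-\sigma^2(s)$, we have $B+(\log q(s,a))''\ge0$ in those layers. By (6), $N_v[q(s,a)]\ge0$ there for every $v$. Hence $N_v[q]$ agrees on $S_h$ with the occupancy measure of a policy, and reachability gives $N_v[q(s)]\ge p$ for all $s\in S_h$ and all $v$.

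Taking $v=-(\log q(s))'$ in (6) yields

$$q(s)\big(B+(\log q(s))''\big)\ge p(B+v^2)\ge q(s)\sigma^2(s).\qquad\square$$

**Lemma A.2 (collisions).** *For every policy $\mu$ and state $y$, we have $\sum_sq^\mu(s)^2\Delta(s,y)\le2q^\mu(y)$.*

*Proof.* Let $y\in S_m$, and run two independent trajectories $(s_h)$ and $(s'_h)$ of $\mu$. For $h\le m$ put $X_h=\Pr[s_m=y\mid s_h]$, and define $X'_h$ likewise. These are martingales, so the increments of $|X_h-X'_h|$ have nonnegative conditional mean.

On the event $s_h=s'_h=s$, which has probability $q^\mu(s)^2$, we have $X_h=X'_h$. Given also that the first trajectory plays $a$, the mean of $X_{h+1}-X'_{h+1}$ is $G(s,a;y)-G(s;y)$. By Jensen's inequality, the conditional mean increment on this event is at least $\Delta(s,y)$.

Summing over the layers bounds the left-hand side by $\mathbb E|X_m-X'_m|\le2q^\mu(y)$. $\square$

**Theorem A.3 (Harnack inequality).** *For all $\theta$ and $y$, we have $D(\theta,y)\le\Lambda=12p^{-1/3}\log^{2/3}(e/p)$.*

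*Proof.* Let $\Lambda_0=\sup_{\theta,y}D(\theta,y)$, which is finite, and assume $\Lambda_0>0$. Every $\log q^\theta(s)$ is $\Lambda_0$-Lipschitz for $\|\cdot\|_\infty$. Set

$$\tau=\sqrt{2p\Lambda_0/e},\qquad \delta=\frac2\tau+\frac{e\tau}{p\Lambda_0}=2\sqrt{\frac{2e}{p\Lambda_0}}.$$

We first show that, for every $\theta$ and $y$, there is a $\theta^+$ with

$$D(\theta^+,y)\ge D(\theta,y)-\delta,\qquad \log\frac{q^{\theta^+}(y)}{q^\theta(y)}\ge\frac{D(\theta,y)-\delta}{\Lambda_0}. \tag{7}$$

Let $d(s,a)$ be the sign of $\partial\log q^\theta(y)/\partial\theta(s,a)$ when $q^\theta(s)\le\tau$, and zero otherwise. Put $\psi(z)=\log q^{\theta+zd}(y)$. By Lemma A.2, the states with $q^\theta(s)>\tau$ contribute at most $2/\tau$ to (5). Thus $\psi'(0)\ge D(\theta,y)-2/\tau$.

For $0\le z\le1/\Lambda_0$, the Lipschitz property gives $q^{\theta+zd}(s)\le e\tau$ wherever $d(s,\cdot)\ne0$. The variance of $d(s,\cdot)$ is at most $1$. Lemma A.1 at the point $\theta+zd$ therefore gives $\psi''(z)\ge-e\tau/p$.

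It follows that $\psi'\ge D(\theta,y)-\delta$ on $[0,1/\Lambda_0]$. Since $\|d\|_\infty\le1$, we have $D(\theta+zd,y)\ge\psi'(z)$. So $\theta^+=\theta+d/\Lambda_0$ satisfies (7).

Now choose $\theta,y$ with $D(\theta,y)\ge3\Lambda_0/4$, and apply (7) $m=\lfloor2\log(1/p)\rfloor+1$ times. If $m\delta\le\Lambda_0/4$, each application raises $\log q(y)$ by at least $1/2$. The total increase exceeds $\log(1/p)$, which is impossible because $p\le q(y)\le1$.

Hence $\Lambda_0<4m\delta$. Using $m\le2\log(e/p)$,

$$\Lambda_0^3<128e\,m^2/p\le512e\,\log^2(e/p)/p\le\Lambda^3.\qquad\square$$

### A.2 Step 2: Bounding the Value of Complex Mixtures

Let $\Omega\subset\mathbb C$ be the union of the discs

- (i) $|z-x|\le\min(x,1-x)/(2\Lambda)$, for $x\in(0,1)$;
- (ii) $|z|\le p/3$ and $|z-1|\le p/3$.

Every $z\in\Omega$ satisfies $|z|+|1-z|\le2$.

**Lemma A.4.** *For every policy $\pi$, the polynomial $F$ of (2) satisfies $|F|\le4H$ on $\Omega$.*

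*Proof.* We have $F(z)=\sum_{s,a}q^{\pi_z}(s)\pi_z(a|s)r(s,a)$ for all complex $z$, since both sides are polynomials that agree on $[0,1]$. On $\Omega$ we have $\sum_a|\pi_z(a|s)|\le2$. It thus suffices to prove $\sum_{s\in S_h}|q^{\pi_z}(s)|\le2$ for each $h$.

Let $x\in[0,1]$ be the center of a disc containing $z$. Take $\mu=\pi_x$, and define the nilpotent matrix $K(s,y)=\sum_a(\pi-u)(a|s)G(s,a;y)$. Iterating (4) gives

$$q^{\pi_z}=\sum_{j\ge0}(z-x)^j\,q^\mu K^j. \tag{8}$$

*Discs of type (i).* Put $x_*=\min(x,1-x)$. The policy $\mu$ has full support, so it is a softmax policy. Also $|\pi-u|\le\mu/x_*$ entrywise and $\sum_a(\pi-u)(a|s)=0$, so $|K(s,y)|\le\Delta(s,y)/x_*$. By Theorem A.3, (5) and induction on $j$, we get $|q^\mu K^j|\le(\Lambda/x_*)^jq^\mu$ entrywise. Now (8) gives $|q^{\pi_z}|\le2q^\mu$.

*Discs of type (ii).* Let $x=0$, so $\mu=u$. Given $g:S\to[0,p]$, define $\nu$ layer by layer by

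$$\nu(\cdot|s)=u(\cdot|s)+\frac{g(s)}{q^\nu(s)}(\pi-u)(\cdot|s).$$

This is a valid policy, because $q^\nu(s)$ depends only on earlier layers and is at least $p$. By (4), $gK=q^\nu-q^u$.

Splitting into positive and negative parts shows that, for real $g$ with $\|g\|_\infty\le p$, the vector $gK$ is a difference of two occupancy measures. By scaling, every real $g$ satisfies

$$\|gK\|_\infty\le\|g\|_\infty/p,\qquad \sum_{s\in S_h}|(gK)(s)|\le2\|g\|_\infty/p.$$

Thus $q^\mu K^j$ has $\ell_1$ norm at most $2p^{-j}$ on each layer. By (8), $q^{\pi_z}$ has norm at most $1+2\sum_{j\ge1}3^{-j}=2$ on each layer. For $x=1$, exchange the roles of $u$ and $\pi$. $\square$

### A.3 Step 3: Extrapolating from the Uniform Policy

Let $\operatorname{sig}(v)=1/(1+e^{-v})$, $b=p/5$, $\ell=\log(1+1/b)$ and $\alpha=1/(8\Lambda)$. On the open unit disc define

$$\varphi(\zeta)=-b+(1+2b)\operatorname{sig}(\alpha\operatorname{artanh}\zeta-\ell).$$

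Since $|\operatorname{Im}\operatorname{artanh}\zeta|<1$, this function is analytic, and its Taylor coefficients are real. Put $\rho=\tanh(16\Lambda\ell)$ and $\kappa_0=e^{32\Lambda\ell}$. Then $\varphi(0)=0$, $\varphi(\rho)=1$ and $1-\rho\ge1/\kappa_0$.

The parameters of the estimator (3) are

$$k=\Big\lceil\kappa_0\log\frac{4\kappa_0}\epsilon\Big\rceil,\qquad w_i=\sum_{j=0}^k\rho^j\,[\zeta^j]\varphi^i,\qquad M=e^2(k+1)(H|A|)^k,$$

where $[\zeta^j]$ extracts the coefficient of $\zeta^j$.

**Lemma A.5.** *For every policy $\pi$, we have $|\mathbb E_u\widehat V(\pi)-F(1)|\le\epsilon H$ and $|\widehat V(\pi)|\le MH$.*

*Proof.* We first check that $\varphi$ maps the unit disc into $\Omega$. For $v=v_1+iv_2$ with $|v_2|\le\alpha$,

$$|1+e^{-v}|^2\ge1+e^{-2v_1}\ge\tfrac12(1+e^{-v_1})^2.$$

Hence $|\operatorname{sig}'(v)|\le2\operatorname{sig}(v_1)(1-\operatorname{sig}(v_1))$. Let $z=-b+(1+2b)\operatorname{sig}(v)$ and $x=-b+(1+2b)\operatorname{sig}(v_1)$, so that $x\in(-b,1+b)$. Integrating along the vertical segment gives

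$$|z-x|\le2\alpha\min(x+b,\ 1+b-x).$$

If $x\in[b,1-b]$, this is at most $4\alpha\min(x,1-x)$, so $z$ lies in a disc of type (i). If $x<b$, then $|z|\le b+4\alpha b\le p/3$. The case $x>1-b$ is symmetric.

By Lemma A.4 and Cauchy's estimate, all Taylor coefficients of $F\circ\varphi$ have modulus at most $4H$. Since $\varphi(0)=0$, the powers $\varphi^i$ with $i>k$ contribute nothing up to degree $k$. So (2) and (3) give

$$\mathbb E_u\widehat V(\pi)=\sum_{j\le k}\rho^j[\zeta^j](F\circ\varphi).$$

The full series sums to $F(\varphi(\rho))=F(1)$. The bias is therefore at most $4H\rho^{k+1}/(1-\rho)\le4H\kappa_0e^{-k/\kappa_0}\le\epsilon H$.

Finally, $|\varphi|\le2$ gives $|w_i|\le(k+1)2^i$. Together with $|e_i(\xi)|\le(H|A|)^i/i!$ and $R\le H$, this proves the second claim. $\square$

### A.4 Step 4: Deriving the Regret Bound

We use the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). With $N$ experts, gains in an interval of length $\Gamma$ and learning rate $\Gamma^{-1}\sqrt{8\log N/T}$, the regret on every gain sequence is at most $\Gamma\sqrt{(T/2)\log N}$.

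**Lemma A.6.** *Run Algorithm 1 with any estimator that has bias at most $\epsilon H$ and modulus at most $MH$, for every context and every $\pi\in\Pi$. If $T\ge2M^2\epsilon^{-4}\log|\Pi|$, then $\mathrm{Regret}_T\le4\epsilon HT$ for every sequence of contexts.*

*Proof.* With $\Gamma=2MH/\epsilon$, every $\pi\in\Pi$ satisfies

$$\sum_t\big(g_t(\pi)-\langle W_t,g_t\rangle\big)\le\frac{MH}\epsilon\sqrt{2T\log|\Pi|}\le\epsilon HT.$$

Given the past, $W_t$ is fixed and the mean of each $g_t(\pi')$ is within $\epsilon H$ of $V_{c_t}^{\pi'}$. Taking expectations, the distributions $W_t$ have regret at most $3\epsilon HT$ in true values. The exploration episodes add at most $\epsilon HT$. $\square$

*Proof of Theorem 3.1.* For $\epsilon\le1/2$ we have $k=O(\kappa_0\log(4\kappa_0)\log(1/\epsilon))$. Since $H|A|\ge2$, it follows that

$$2M^2\epsilon^{-4}\le(H|A|)^{\overline\kappa\log(1/\epsilon)}$$

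for some $\overline\kappa=O(\kappa_0\log(4\kappa_0))$. Also $\log\kappa_0=32\Lambda\ell=O(p^{-1/3}\log^{5/3}(e/p))$. Lemmas A.5 and A.6 give the first bound for fixed contexts, and averaging gives it for i.i.d. contexts.

For the second bound, take $\epsilon=(\log|\Pi|/T)^{1/(\overline\kappa\log(H|A|))}$. If this exceeds $1/2$, the bound is trivial. $\square$

## B Lower Bound

In this appendix, $\pi$ without a subscript denotes the number $3.14\ldots$

### B.1 The Construction

Let $A=\{\pm1\}$ and $L=\lfloor H/2\rfloor-2$. Each *key* $x\in\{\pm1\}^L$ defines the policy that plays $x_h$ in layer $h\in\{1,\dots,L\}$ and $+1$ elsewhere. These policies form $\Pi$.

Layers $1,\dots,L+1$ are copies of $\mathbb Z_n$. Layers $L+2,\dots,H-1$ consist of a good track and a bad track, which cannot be left. The good track pays $1$ per step, for a total of at least $H/2$. All other rewards are zero.

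The transitions depend on the key and on three further parameters:

- a set $J\subseteq\{1,\dots,L\}$ of *active* steps;
- offsets $o_1,\dots,o_{L+1}\in\mathbb Z_n$;
- a function $g:\mathbb Z_n\to[-1,1]$ with mean zero.

Call $Y_h=s_h-o_h$ the *position*. To *refresh* the position means to replace it, with probability $\lambda$, by a uniform element of $\mathbb Z_n$.

The position $Y_1$ is obtained by refreshing $0$. If $h\notin J$, then $Y_{h+1}=Y_h$. If $h\in J$, we apply a *move* and then refresh. From layer $L+1$, the good track is entered with probability $(1+g(Y_{L+1}))/2$.

We use two versions.

- **Two states**, for any $p<1/2$. Here $n=2$ and $\lambda=2p$. The move does nothing if $a_hx_h=1$, and makes the position uniform otherwise.
- **Cycle**, for $p\le63^{-3}$. Here $n=\lfloor p^{-1/3}\rfloor$, $\omega=2\pi/n\le1/10$ and $\lambda=\omega^2/2$. The move adds $a_hx_h$.

Under any policy, each position has probability at least $\lambda/n\ge p$ after a refresh, and inactive steps preserve this. Since $g$ has mean zero, each track has probability at least $\lambda/2\ge p$. All these MDPs are therefore $p$-reachable.

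A *prior* first draws a pair $(\beta,g)$, with $\beta\in[0,1]$, from a finitely supported distribution that does not depend on $x$. It then puts each step in $J$ independently with probability $\beta$, and draws independent uniform offsets.

We call $f:[-1,1]\to\mathbb R$ *attainable* if some prior satisfies

$$\mathbb E[g(Y_{L+1})]=f(\langle a,x\rangle/L)$$

for every key $x$ and every fixed action sequence $a\in\{\pm1\}^L$. Mixing priors and scaling $g$ shows that $\sum_j t_jf_j$ is attainable whenever the finitely many $f_j$ are attainable and $\sum_j|t_j|\le1$.

### B.2 Hiding the Key

Let $Z$ be the average of $L$ independent uniform signs.

**Lemma B.1.** *Suppose $f$ is attainable, $f(1)>0$ and $4T\,\mathbb E|f(Z)|\le f(1)$. Then there is a distribution over keys $x$ and $p$-reachable CMDPs such that, for every algorithm and every $t\le T$,*

$$\mathbb E\big[V^x_{c_t}-V^{\pi_t}_{c_t}\big]\ge Hf(1)/8.$$

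*Proof.* Draw $x$ uniformly. Take $|\mathcal C|\ge8T^2/f(1)$ equally likely contexts, and draw their MDPs independently from the prior that attains $f$. On average, policy $x$ enters the good track with probability $(1+f(1))/2$.

Consider first a modified experiment in which each episode uses a freshly drawn MDP. It can be coupled to agree with the real experiment unless a context repeats, which has probability at most $T^2/|\mathcal C|\le f(1)/8$.

In an episode of the modified experiment, fix the key, the past and the learner's randomness. Let the *seed* consist of $\beta$, $g$, $J$ and the random choices used in moves and refreshes. For each seed, the map from offsets to observed states $(s_1,\dots,s_{L+1})$ is a bijection, because $Y_h$ is determined by the seed and $s_1,\dots,s_{h-1}$. The observed states are thus uniform and independent of the seed, so the actions are independent of the seed too. Given these states and actions, the good track has probability $(1+f(\langle a,x\rangle/L))/2$.

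Now consider a null experiment, with uniform observed states and a fair choice of track. There the actions are independent of $x$, so $\langle a,x\rangle/L$ has the law of $Z$ in every episode. Couple the modified and null experiments by using the same contexts, observed states and learner randomness, and a common uniform variable to choose each track. The first disagreement occurs in a given episode with probability at most $\mathbb E|f(Z)|/2$. So they disagree within $T$ episodes with probability at most $f(1)/8$.

In the real experiment, the learner therefore enters the good track in episode $t$ with probability at most $1/2+f(1)/4$. That track pays at least $H/2$, which proves the claim. $\square$

**Remark B.2.** Without reachability we may take $n=2$, $\lambda=0$, $\beta=1$ and $g(y)=(-1)^y$. Then $f(z)=\mathbb I[z=1]$, and the lemma gives regret at least $HT/8$ for $T\le2^{L-2}$. This is the familiar combination lock.

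### B.3 Functions That Are Flat at Zero

**Lemma B.3.** *For each version there are $b,C,\eta>0$, depending only on $p$, such that for all integers $L,k\ge1$ some attainable $f$ satisfies*

$$f(1)\ge be^{-\eta k}-e^{-bL},\qquad |f(z)|\le(C|z|)^k+e^{-bL}\quad(z\in[-1,1]).$$

*For the cycle we may take $\eta=3e^{-1/(5\omega)}$.*

*Proof.* Write $z=\langle a,x\rangle/L$.

**Two states.** Take $g(y)=(-1)^y$ and a fixed $\beta<1$. Put $X=-\log(1-\beta)$ and $X'=-\log(1-\beta\lambda)$. Then

$$\mathbb E\,g(Y_{L+1})=(1-\lambda)\exp\Big(\tfrac L2\big((X-X')z-(X+X')\big)\Big).$$

Convexity gives $X'\le\lambda X$, so $X+X'\le C_0(X-X')$ with $C_0=(1+\lambda)/(1-\lambda)$. As $\beta$ ranges over $[0,1)$, the quantity $L(X-X')/2$ takes every nonnegative value. After scaling $g$, the function $(1-\lambda)e^{j(z-C_0)}$ is therefore attainable for every $j\ge0$. By the binomial theorem, so is

$$f(z)=(1-\lambda)\left(\frac{e^z-1}{e^{C_0}+1}\right)^k.$$

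The claim holds with $b=1-\lambda$, $C=1$ and $\eta=\log(e^{C_0}+1)$.

**Cycle.** Fix $\beta$, and write $1-\beta+\beta(1-\lambda)e^{i\omega}=\varrho e^{i\phi}$, where $0<\varrho\le1$. Independence of the steps gives

$$\mathbb E\,e^{i\omega Y_{L+1}}=(1-\lambda)\varrho^Le^{i\phi Lz}.$$

As $\beta$ goes from $0$ to $1$, the angle $\phi$ goes continuously from $0$ to $\omega$. Since $\omega\le1/10$, taking imaginary and real parts gives

$$\phi\ge\beta(1-\lambda)\sin\omega\ge0.9\beta\omega,\qquad \varrho\ge1-\beta\omega^2\ge e^{-1.1\beta\omega^2}\ge e^{-2\omega\phi}.$$

Take $g(y)$ proportional to $\cos(\omega y+\vartheta)$, and choose $\beta$ so that $\phi L=j$. This shows that

$$\tfrac12e^{-2\omega j}\cos(jz+\vartheta)\ \text{ is attainable for all }\vartheta\in\mathbb R\text{ and }0\le j\le\omega L. \tag{9}$$

Now define

$$\Phi(z)=\tanh\Big(\frac{\sin z}{8\omega}\Big).$$

If $|\operatorname{Im}z|\le4\omega$, then $|\operatorname{Im}\sin z|\le\sinh(4\omega)\le5\omega$. Moreover, $|\tanh v|\le1$ whenever $|\operatorname{Im}v|\le\pi/4$. Since $5/8<\pi/4$, the $2\pi$-periodic function $\Phi^k$ is analytic and bounded by $1$ on this strip. Shifting the contour shows that its Fourier coefficients satisfy $|\gamma_j|\le e^{-4\omega|j|}$.

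Let $Q=\sum_{j\in\mathbb Z}e^{-2\omega|j|}$ and

$$f(z)=\frac1{2Q}\sum_{|j|\le\omega L}\operatorname{Re}\big(\gamma_je^{ijz}\big).$$

This is a combination of the functions (9), with weights $|\gamma_j|e^{2\omega|j|}/Q$ that sum to at most $1$. So $f$ is attainable. For real $z$,

$$\Big|f(z)-\frac{\Phi(z)^k}{2Q}\Big|\le\frac1{2Q}\sum_{|j|>\omega L}e^{-4\omega|j|}\le e^{-2\omega^2L}.$$

We have $|\Phi(z)|\le|z|/(8\omega)$ for real $z$. Since $-\log\tanh v\le3e^{-2v}$ for $v\ge1$, we also have $\Phi(1)\ge\tanh(1/(10\omega))\ge e^{-\eta}$. The claim holds with $b=\min\{1/(2Q),2\omega^2\}$ and $C=1/(8\omega)$. $\square$

### B.4 Proof of Theorem 4.1

Use the cycle if $p\le63^{-3}$, and two states otherwise. Let $T\le\exp(H^{1/4})$, and let $k$ be the smallest positive even integer with $T\le L^{k/8}$. Then

$$k\le\frac{8\log T}{\log L}+2=O(H^{1/4}).$$

Take $f$ from Lemma B.3. For even $k$ we have $\mathbb EZ^k\le(k/L)^{k/2}$. When $H$ is large in terms of $p$, we also have $C^2k/L\le L^{-1/2}$. Hence

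$$T\,\mathbb E|f(Z)|\le L^{-k/8}+Te^{-bL}.$$

As $H\to\infty$, both $(L^{-1/8}e^\eta)^k$ and $Te^{\eta k-bL}$ tend to zero, uniformly over the allowed $T$. So for $H\ge H_p$,

$$4T\,\mathbb E|f(Z)|\le\tfrac b2e^{-\eta k}\le f(1).$$

Lemma B.1 now applies. Using $\log L\ge\frac12\log H$, the average gap in every episode $t\le T$ is at least

$$\frac{bH}{16}e^{-\eta k}\ge\frac{be^{-2\eta}}{16}\,H\,T^{-16\eta/\log H}.$$

Set $c_p=be^{-2\eta}/16$ and $\underline\kappa=1/(16\eta)$. For the cycle,

$$\underline\kappa=\frac1{48}\exp\Big(\frac{\lfloor p^{-1/3}\rfloor}{10\pi}\Big)=\exp(\Omega(p^{-1/3})).$$

Summing over the episodes and choosing a CMDP that is at least as hard as the average proves the regret bound.

For the last claim, let the algorithm play its output in episode $T$. If $T\le\exp(H^{1/4})$, the bound on that episode gives $\epsilon\ge c_pT^{-1/(\underline\kappa\log H)}$, that is, $T\ge H^{\underline\kappa\log(c_p/\epsilon)}$. $\square$
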